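# Critical distance covariance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distance covariance can be built from any power of Euclidean distance between 0 and 2. We continue this family to negative powers and single out one member: for $X$ in $\mathbb R^p$ and $Y$ in $\mathbb R^q$, the powers $-p/2$ and $-q/2$. The statistic keeps the usual product form and has no tuning parameter. Its permutation test is invariant under similarities and valid at every sample size $n\ge4$.

For fixed bounded marginal densities, and uniformly over all joint densities bounded by a constant, we prove that the power at level $\alpha$ is $\Phi(n\mathcal R_*^2/(2\log n)-z_\alpha)+o(1)$, where $\mathcal R_*^2$ is the standardized population coefficient. No smoothness is assumed. In the same setting, no test has larger asymptotic minimax power against alternatives separated from independence in $\mathcal R_*^2$, even if it knows the marginals. Every test that attains this power is asymptotically equivalent to ours under independence. For bounded densities, the same test also attains the minimax separation rate over every Sobolev ball, up to a logarithmic factor.

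*Key words:* distance covariance, independence, minimax power, permutation test, Riesz kernel.

## 1. Introduction

A test of independence meant for general use should be simple, should not depend on units of measurement, and should be powerful against dependence of unknown form. The distance covariance of Székely, Rizzo and Bakirov [17] has the first two properties, and it is consistent against all alternatives with finite first moments. Székely and Rizzo [15] identified it with a covariance with respect to Brownian motion. They placed it in a scale invariant family indexed by an exponent $\nu\in(0,2)$ on the distances, or equivalently by a Hurst index $\nu/2$. Consistency holds for every such exponent, so it does not tell us which exponent to use or how much power to expect.

This paper answers both questions with an exponent outside that range. The statistic is
$$U_n=\frac1{n(n-3)}\sum_{k\ne l}A_{kl}B_{kl},$$
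where $A$ and $B$ are centered versions of the arrays $|X_k-X_l|^{-p/2}$ and $|Y_k-Y_l|^{-q/2}$, up to constant factors. We call its population value the *critical distance covariance*.

In the bivariate normal model, the power of Pearson's test is determined by the correlation, and the one-sided test is optimal. Ordinary distance covariance has no comparable theory in fixed dimension. Its limit law is a quadratic form that depends on the marginals, and its local power depends on the direction of the alternative. It is also insensitive to dependence at small scales. Sejdinovic et al. [14], who related it to kernel tests, observed that smaller exponents do better against oscillating alternatives.

The established remedy is to use kernels with shrinking bandwidths, or orthogonal series, and to combine many tests. Li and Yuan [11], Albert et al. [1], and Berrett, Kontoyiannis and Samworth [4] obtain minimax separation rates over smoothness classes in this way, up to unspecified constants. Exact asymptotic minimax power is classical in signal detection over a given ellipsoid, with a test tuned to that ellipsoid (Ermakov [7], Ingster and Suslina [9]). Han and Shen [8] found a normal power formula for distance covariance with Gaussian data of growing dimension. Singular kernels have been used in two-sample testing by Aslan and Zech [2], and to avoid a bandwidth in regression by Devroye, Györfi and Krzyżak [6].

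For fixed bounded marginal densities, and joint densities bounded by a constant, we prove the following.

(i) The asymptotic power of the permutation test based on $U_n$ depends on the joint law only through a standardized coefficient $\mathcal R_*^2$, by an explicit formula.

(ii) Against the alternatives $\mathcal R_*^2\ge\rho_n$, the test is asymptotically minimax among all tests, with the exact constant.

(iii) It is asymptotically the only such test.

We know of no earlier test of independence, in fixed dimension and without smoothness assumptions, that has been shown to have these properties. The coefficient is a natural one to use for separation, because its weight function is the upper envelope of all normalized monotone weights. It therefore controls all the corresponding kernel measures at once.

Section 2 introduces the coefficient and the test. Section 3 states the power and optimality theorems, and Section 4 gives applications. The longer proofs are in the Appendix.

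## 2. Critical distance covariance

### 2.1. Motivation

*Notation.* Primes denote independent copies, and $Z=(X,Y)$. The marginal densities are $f$ and $g$, their product density is $fg$, and the joint density, when it exists, is $h$. We put $\Delta=P_{X,Y}-P_X\otimes P_Y$, so that
$$\hat\Delta(t,s)=Ee^{i\langle t,X\rangle+i\langle s,Y\rangle}-Ee^{i\langle t,X\rangle}Ee^{i\langle s,Y\rangle}.$$
The standard normal distribution function is $\Phi$, and $\Phi(z_\alpha)=1-\alpha$ with $0<\alpha<1$. With $\omega_d$ the volume of the unit ball of $\mathbb R^d$, let
$$a_d(x)=(\omega_d|x|^d)^{-1/2}.$$

Following [15], a weight $w\ge0$ defines the dependence measure
$$\mathcal V^2(X,Y;w)=\int|\hat\Delta(t,s)|^2w(t,s)\,dt\,ds.$$
Call $w$ *monotone* if it is a function of $(|t|,|s|)$ that is nonincreasing in each argument. The weights of Gaussian and Matérn kernels, at all bandwidths, are examples. For small bandwidths the noise in an estimate of $\mathcal V^2(X,Y;w)$ is of order $\|w\|_2/n$, which suggests comparing weights of equal $L_2$ norm.

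**Lemma 1.** *Every square integrable monotone weight satisfies*
$$w(t,s)\le\|w\|_2\,a_p(t)a_q(s).$$
*For each $t,s\neq0$, equality holds for some nonzero monotone weight.*

*Proof.* On the product of the balls of radii $|t|$ and $|s|$, the weight is at least $w(t,s)$. This product has volume $(a_p(t)a_q(s))^{-2}$. Its indicator gives equality. ∎

We take this envelope as our weight. It is homogeneous, so scale invariance is retained. Its $L_2$ norm is infinite, but the divergence is only logarithmic. The next lemma decomposes it into scales and shows that it is its own Fourier transform.

**Lemma 2.** *For $\lambda\in\mathbb R$ and $x\in\mathbb R^d$, let*
$$\gamma_\lambda(x)=c_d\exp\{\lambda/2-\pi e^{2\lambda/d}|x|^2\}.$$
*The constant $c_d$ can be chosen so that:*

(i) $\int\gamma_\lambda(x)\,d\lambda=a_d(x)$, $\ \int\gamma_\lambda(x)a_d(x)\,dx=1$, *and* $\gamma_\lambda\le Ca_d$.

(ii) $\gamma_\lambda(x)=\int e^{2\pi i\langle t,x\rangle}\gamma_{-\lambda}(t)\,dt$.

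(iii) $\gamma_\lambda\gamma_{\lambda'}=c_de^{(\lambda+\lambda'-\lambda'')/2}\gamma_{\lambda''}$, *where* $e^{2\lambda''/d}=e^{2\lambda/d}+e^{2\lambda'/d}$. *In particular,* $\lambda''\ge\lambda\vee\lambda'$.

*Proof.* The ratio $\gamma_\lambda(x)/a_d(x)$ is a bounded integrable function of $\lambda+\log|x|^d$. Choose $c_d$ to make this function a probability density. The image of $a_d(x)^2dx$ under $x\mapsto\log|x|^d$ is Lebesgue measure, and (i) follows. Parts (ii) and (iii) are Gaussian identities. ∎

We write $\gamma_\lambda(x)$ on $\mathbb R^p$ and $\gamma_\mu(y)$ on $\mathbb R^q$, with the dimension understood.

### 2.2. Definitions

**Definition 1.** Let $X$ and $Y$ have bounded densities $f$ and $g$. Their *critical distance covariance* $\mathcal V_*$ and its standardized version $\mathcal R_*$ are given by
$$\mathcal V_*^2=(2\pi)^{-(p+q)/2}\int|\hat\Delta(t,s)|^2a_p(t)a_q(s)\,dt\,ds,\qquad \mathcal R_*^2=\frac{\mathcal V_*^2}{\|f\|_2\|g\|_2}.$$

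Unlike distance correlation, $\mathcal R_*$ is not bounded by 1.

For an i.i.d. sample of size $n\ge4$, put $a_{kl}=a_p(X_k-X_l)$ and $b_{kl}=a_q(Y_k-Y_l)$. Both are set to 0 when their argument is 0. We use the centering of [16]:
$$A_{kl}=a_{kl}-\frac{a_{k\cdot}+a_{l\cdot}}{n-2}+\frac{a_{\cdot\cdot}}{(n-1)(n-2)},\qquad k\ne l,$$
where a dot denotes summation. The array $B_{kl}$ is defined in the same way.

**Definition 2.** Let $U_n=\sum_{k\ne l}A_{kl}B_{kl}/(n(n-3))$, and let $U_n^\pi$ be its value on the pairs $(X_k,Y_{\pi(k)})$. Let $F_n$ be the distribution function of $U_n^\pi$, given the data, for a uniform permutation $\pi$. The *critical test* is
$$T_n^*=1\{U_n>F_n^{-1}(1-\alpha)\}.$$

Expanding the centering gives
$$U_n=\operatorname{avg}a_{kl}b_{kl}-2\operatorname{avg}a_{kl}b_{kr}+\operatorname{avg}a_{kl}b_{rs},\tag{2.1}$$
where each average is over distinct indices. The value does not change if an array of the form $c_k+c_l$ is added to $(a_{kl})$ or to $(b_{kl})$.

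### 2.3. Properties

**Theorem 1.** *Let $X$ and $Y$ have bounded densities.*

(i) *$\mathcal V_*^2\in[0,\infty]$ vanishes if and only if $X$ and $Y$ are independent, and*
$$\mathcal V_*^2=Ea_p(X-X')a_q(Y-Y')+Ea_p(X-X')\,Ea_q(Y-Y')-2Ea_p(X-X')a_q(Y-Y'').$$

(ii) *$\mathcal R_*$ and $T_n^*$ are invariant under separate similarities of $X$ and $Y$.*

(iii) *For every square integrable monotone weight,* $\mathcal V^2(X,Y;w)\le(2\pi)^{(p+q)/2}\|w\|_2\mathcal V_*^2$.

*Proof.* The weight is positive and $\hat\Delta$ is continuous, which proves the first assertion. By Lemma 2(ii),
$$\begin{aligned}v(\lambda,\mu)&:=\iint\gamma_\lambda(x-x')\gamma_\mu(y-y')\,\Delta(dz)\Delta(dz')\\&=\int|\hat\Delta(2\pi t,2\pi s)|^2\gamma_{-\lambda}(t)\gamma_{-\mu}(s)\,dt\,ds.\end{aligned}$$
Hence
$$\mathcal V_*^2=\iint v\,d\lambda\,d\mu,\qquad 0\le v\le C\mathcal V_*^2.\tag{2.2}$$
Expand $\Delta\otimes\Delta$ in the first expression for $v$ and integrate each term over $(\lambda,\mu)$. This gives the formula in (i). Its last two terms are finite because $a_p*f$ and $a_q*g$ are bounded.

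Multiplying $X$ by $c$ multiplies both $a_p(X-X')$ and $\|f\|_2$ by $|c|^{-p/2}$, and isometries change neither. This gives (ii). Part (iii) follows from Lemma 1. ∎

For $M\ge1$, let $\mathcal H_M$ be the class of joint densities $h$ for which $h$, $f$ and $g$ are all at most $M$. Let $\mathcal H_M(f,g)$ be the subclass with given marginals.

**Theorem 2.**

(i) *If $X$ and $Y$ are independent, with arbitrary distributions, then $ET_n^*\le\alpha$ for all $n\ge4$.*

(ii) *If $X$ and $Y$ are dependent and have bounded marginal densities, then $ET_n^*\to1$. No joint density and no moments are required.*

(iii) *For $\beta\in(0,1)$ there is $C=C(p,q,M,\alpha,\beta)$ such that, for all $n\ge4$ and $h\in\mathcal H_M$,*
$$\mathcal V_*^2\ge C\,\frac{\log n}n\quad\text{implies}\quad E_hT_n^*\ge1-\beta.$$

Part (i) holds for every permutation test. Parts (ii) and (iii) are proved in Section A.3.

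## 3. Power and optimality

### 3.1. Covariance with respect to a field of negative index

Let $W_j$ and $W_j'$ be independent centered stationary Gaussian fields on $\mathbb R^p$ and $\mathbb R^q$, with covariances $\int_{-j}^j\gamma_\lambda\,d\lambda$ and $\int_{-j}^j\gamma_\mu\,d\mu$. In the sense of [15], the squared covariance of $(X,Y)$ with respect to $(W_j,W_j')$ is $\iint_{[-j,j]^2}v$. By (2.2), this increases to $\mathcal V_*^2$.

The limiting generalized fields are the fractional Gaussian fields with Hurst indices $-p/4$ and $-q/4$; see [12]. Thus $\mathcal V_*$ is the Brownian covariance with index $1/2$ replaced by these negative indices.

### 3.2. The power function

**Theorem 3.** *Fix bounded densities $f,g$ and a bound $M$, and put*
$$\sigma_n=2\|f\|_2\|g\|_2\,\frac{\log n}n.$$
*For each real $t$, the following hold as $n\to\infty$, uniformly over $h\in\mathcal H_M(f,g)$.*

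(i) $P_h(U_n\le\sigma_nt)=\Phi\big(t-n\mathcal R_*^2/(2\log n)\big)+o(1)$.

(ii) $E_h|F_n(\sigma_nt)-\Phi(t)|\to0$.

*Consequently, uniformly over the same class,*
$$E_hT_n^*=\Phi\Big(\frac{n\mathcal R_*^2}{2\log n}-z_\alpha\Big)+o(1).\tag{3.1}$$

Parts (i) and (ii) are proved in Sections A.4 and A.5. By (ii), $F_n^{-1}(1-\alpha)/\sigma_n\to z_\alpha$ in probability, so (3.1) follows from (i).

Because the statement is uniform, $h$ may change arbitrarily with $n$. A weak smooth trend and a strong rapid oscillation with the same $\mathcal R_*$ are detected with the same limiting probability.

**Remark 1.** The constant has a geometric origin. At scale $(\lambda,\mu)$ the kernel counts pairs of observations that fall in a common neighborhood of volume $e^{-\lambda-\mu}$. There are about $n^2$ pairs, so the scales that matter fill the triangle $\lambda,\mu\ge0$, $\lambda+\mu\le2\log n$. At the critical exponents, equal areas of this triangle contribute equal variance. Its area is $2\log^2n$.

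### 3.3. No test does better

A test is any measurable function of the sample with values in $[0,1]$.

**Theorem 4.** *Fix bounded densities $f,g$, and let $M$ exceed $1$, $\|f\|_\infty$, $\|g\|_\infty$ and $\|f\|_\infty\|g\|_\infty$. Suppose that $n\rho_n/(2\log n)\to d\in(0,\infty)$, and let*
$$\mathcal A_n=\{h\in\mathcal H_M(f,g):\mathcal R_*^2\ge\rho_n\}.$$
*Let $T_n$ be any tests, which may depend on $f$, $g$ and $\rho_n$, with $\limsup E_{fg}T_n\le\alpha$. Then:*

(i) $\inf_{h\in\mathcal A_n}E_hT_n^*\to\Phi(d-z_\alpha)$.

(ii) $\limsup_n\inf_{h\in\mathcal A_n}E_hT_n\le\Phi(d-z_\alpha)$.

(iii) *If $\inf_{h\in\mathcal A_n}E_hT_n\to\Phi(d-z_\alpha)$, then $E_{fg}|T_n-T_n^*|\to0$.*

The proof is in Section A.6. The least favorable alternatives are obtained by perturbing $fg$ with a Gaussian field whose covariance is a truncation of the kernel $a_pa_q$ itself. The likelihood ratio of the resulting mixture is then asymptotically an increasing function of $U_n$.

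## 4. Applications

### 4.1. Unknown bandwidth and unknown smoothness

**Corollary 1.** *Let $h\in\mathcal H_M$ and $n\ge4$. The critical test has power at least $1-\beta$ under either of the following conditions.*

(i) *Some nonzero square integrable monotone weight satisfies $\mathcal V^2(X,Y;w)\ge C\|w\|_2(\log n)/n$.*

(ii) *For some $m_1,m_2,R>0$,*
$$(2\pi)^{-p-q}\int(|t|^{2m_1}+|s|^{2m_2})|\hat\Delta|^2\le R^2\quad\text{and}\quad\|h-fg\|_2\ge C'\Big(\frac{\log n}n\Big)^{2/(4+\vartheta)},$$
*where $\vartheta=p/m_1+q/m_2$.*

*Here $C$ depends only on $p,q,M,\alpha,\beta$, and $C'$ depends also on $m_1,m_2,R$.*

*Proof.* Part (i) combines Theorems 1(iii) and 2(iii). For (ii), put $\rho=\|h-fg\|_2$ and $r_i=(2R^2/\rho^2)^{1/(2m_i)}$. At least half of $\int|\hat\Delta|^2$ comes from the set $|t|\le r_1$, $|s|\le r_2$. Hence
$$\mathcal V_*^2\ge c\rho^2r_1^{-p/2}r_2^{-q/2}=c'\rho^{2+\vartheta/2},$$
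and Theorem 2(iii) applies. ∎

For $m_1=m_2=m$ the exponent is $2m/(4m+p+q)$, which is the minimax exponent [1, 11].

### 4.2. Example

On the unit square, let
$$h(x,y)=1+\tfrac12\cos(2\pi Nx)\cos(2\pi Ny),$$
where $N\ge2$ is an integer. A similar density is used in [14]. We have $|\hat\Delta|\ge1/32$ on the square of side 1 centered at $(2\pi N,2\pi N)$, so $\mathcal V_*^2\ge c/N$. By Theorem 2(iii), a sample of size $O(N\log N)$ suffices for the critical test.

For ordinary distance covariance, $n\mathcal V_n^2$ is four times the squared $L_2$ norm of the empirical independence process. Suppose that $n\to\infty$ and $n/N^4\to0$. The drift of this process is $O(\sqrt n/N^2)$, and its covariance tends to the covariance under independence. Thus $n\mathcal V_n^2$ has its null limit.

The permutation critical value converges to the quantile of that limit under independence [13], and by Lemma 6 below it also does so under $h$. The power of the ordinary test therefore tends to $\alpha$. It needs at least of order $N^4$ observations.

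## 5. Summary

Continuing distance covariance to the exponents $-p/2$ and $-q/2$ preserves its computing formula, its invariance and its freedom from tuning. For bounded densities it also yields an explicit asymptotic power function, and the resulting test is the asymptotically unique minimax test for its coefficient.

These results have limits. The power theorems assume bounded densities, so they do not cover discrete data or data on lower dimensional sets, although the level is still controlled there. The error terms in our proofs decay only logarithmically, so critical values should come from permutations rather than from the normal limit. Finally, Theorem 4 concerns separation in $\mathcal R_*$. Over a single Sobolev ball, the aggregated tests of [1, 11] pay an iterated logarithm where Corollary 1 pays $\log n$.

## Appendix: Proofs of statements

Throughout, $L=\log n$ and $\ell=\sqrt L$. Unless stated otherwise, $h\in\mathcal H_M$ and $C$ depends only on $p,q,M$.

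### A.1. Moment bounds

For a Borel set $\Lambda\subset\mathbb R^2$, put
$$K_\Lambda(x,y)=\iint_\Lambda\gamma_\lambda(x)\gamma_\mu(y)\,d\lambda\,d\mu,\qquad V(\Lambda)=\iint_\Lambda v,$$
$$I(\Lambda)=\iint_\Lambda e^{-(|\lambda|+|\mu|)/2},\qquad J(\Lambda)=\iint_\Lambda e^{(\lambda\wedge0)/2+(\mu\wedge0)/2}.$$
Let $\tilde\gamma_\lambda(x,x')$ be $\gamma_\lambda(x-x')$ doubly centered with respect to $f$, and define $\tilde\gamma_\mu(y,y')$ similarly with respect to $g$. Set
$$\psi_\Lambda(z,z')=\psi_\Lambda(x,x';y,y')=\iint_\Lambda\tilde\gamma_\lambda(x,x')\tilde\gamma_\mu(y,y')\,d\lambda\,d\mu.$$
This kernel is positive semidefinite and has mean zero in each of its four arguments. Also, $E\psi_\Lambda(Z,Z')=V(\Lambda)$.

With $u_\lambda=e^{-|\lambda|/2}$, define
$$\bar K_\Lambda(x,y)=\iint_\Lambda(\gamma_\lambda(x)+u_\lambda)(\gamma_\mu(y)+u_\mu)\,d\lambda\,d\mu.$$

Call a pair $(D_1,D_2)$ in $\mathbb R^p\times\mathbb R^q$ *regular* if the pair and each of its components have densities bounded by $M^2$. By conditioning, $(X_k-X_l,Y_r-Y_s)$ is regular whenever $k\ne l$ and $r\ne s$. For fixed $z$, the difference $z-Z'$ is regular when $Z'$ has density $h$ or $fg$.

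**Lemma 3.** *For every regular pair,*
$$E\bar K_\Lambda(D_1,D_2)\le CI(\Lambda),\qquad E\bar K_\Lambda(D_1,D_2)^2\le CJ(\Lambda).$$
*Moreover, $|\tilde\gamma_\lambda(x,x')-\gamma_\lambda(x-x')|\le Cu_\lambda$, and hence $|\psi_\Lambda(z,z')|\le C\bar K_\Lambda(z-z')$.*

*Proof.* Bound each Gaussian by its maximum if its index is negative, and integrate it otherwise. This gives
$$E\gamma_\lambda(D_1)\gamma_\mu(D_2)\le Cu_\lambda u_\mu,\qquad E\gamma_\lambda(D_1)\le Cu_\lambda,\qquad E\gamma_\mu(D_2)\le Cu_\mu.$$
The first moment bound and the last assertion follow.

Put $\kappa(\lambda,\lambda')=e^{-|\lambda-\lambda'|/2}\min(1,e^{\lambda\vee\lambda'})$, and note that $u_\lambda u_{\lambda'}\le\kappa(\lambda,\lambda')$. By Lemma 2(iii) and the bounds above,
$$E(\gamma_\lambda+u_\lambda)(\gamma_{\lambda'}+u_{\lambda'})(\gamma_\mu+u_\mu)(\gamma_{\mu'}+u_{\mu'})\le C\kappa(\lambda,\lambda')\kappa(\mu,\mu').$$
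Finally, $\int\kappa(\lambda,\lambda')\,d\lambda'\le Ce^{(\lambda\wedge0)/2}$. ∎

Partition the plane into three sets:
$$\Lambda_n=\{\lambda\ge\ell,\ \mu\ge\ell,\ \lambda+\mu\le2L-\ell\},\qquad \Lambda_n^+=\{\lambda+\mu>2L+2\log L\},$$
and the remainder $\Lambda_n^0$. Direct integration gives
$$I(\Lambda_n^+)\le\frac Cn,\qquad J(\Lambda_n^0)\le CL^{3/2},\qquad J(\Lambda_n)\le2L^2,\qquad\sup\bar K_{\Lambda_n}\le CnLe^{-\ell/2}.\tag{A.1}$$
Also $I(\mathbb R^2)=16$, and the area of $\Lambda_n$ is asymptotic to $2L^2$.

### A.2. Expansion of the statistic

Let $\psi_{\Lambda,1}(z)=E\psi_\Lambda(z,Z')$, and let
$$H_\Lambda(z,z')=\psi_\Lambda(z,z')-\psi_{\Lambda,1}(z)-\psi_{\Lambda,1}(z')+V(\Lambda).$$
Put $D(\Lambda)=\operatorname{avg}_{k\ne l}H_\Lambda(Z_k,Z_l)$.

**Lemma 4.** *We have $U_n=\mathcal V_*^2+D(\Lambda_n)+\varepsilon_n$, where*
$$ED(\Lambda_n)^2\le C\frac{L^2}{n^2},\qquad E|\varepsilon_n|\le C\Big(\frac{\mathcal V_*}{\sqrt n}+\frac{L^{3/4}}n\Big).$$

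*Proof.* Let $U_n(\Lambda)$ be (2.1) with $a_{kl}b_{rs}$ replaced by $K_\Lambda(X_k-X_l,Y_r-Y_s)$. It is additive in $\Lambda$ and has mean $V(\Lambda)$. By Lemma 3 and (A.1),
$$V(\Lambda_n^+)\le E|U_n(\Lambda_n^+)|\le C/n.$$

Now let $\Lambda$ be $\Lambda_n$ or $\Lambda_n^0$, and omit it from the notation. Since (2.1) ignores additive arrays, $K$ may be replaced by $\psi$. Write the result as $S_1-2S_2+S_3$.

Let $Q$ have density $h$ or $fg$. By Lemma 3 and the Schur test, the kernel $\psi$ has operator norm at most $C$ on $L_2(Q)$. The Cauchy–Schwarz inequality for this positive semidefinite kernel gives
$$\Big(\int\psi_1u\,dQ\Big)^2\le CV\int u^2\,dQ.$$
Taking $u=\psi_1$, which is bounded, we obtain
$$\int\psi_1^2\,dQ\le CV.\tag{A.2}$$

The Hoeffding decomposition is
$$S_1=V+\frac2n\sum_k(\psi_1(Z_k)-V)+D.$$
The middle term has second moment at most $CV/n$, and $ED^2\le CJ/n^2$.

The terms of $S_2$ are $\psi(X_k,X_l;Y_k,Y_r)$, and each is centered in $X_l$ and in $Y_r$. Two terms can therefore be correlated in only two ways.

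- Their index sets coincide. There are $O(n^3)$ such pairs, each contributing at most $CJ$.
- They have the same set $\{l,r\}$ and different $k$. There are $O(n^4)$ such pairs. Integrating out the two unshared observations and using (A.2) with $Q=fg$ bounds each contribution by $CV$.

Thus $ES_2^2\le C(J/n^3+V/n^2)$. The terms of $S_3$ are centered in four independent arguments, so $ES_3^2\le CJ/n^4$.

Add the three regions, and use (A.1) and $V\le\mathcal V_*^2$. ∎

### A.3. Proof of Theorem 2(ii) and (iii)

Centering is the orthogonal projection $P$ of the arrays indexed by unordered pairs onto those with zero row sums. Its range is the irreducible representation of the symmetric group with shape $(n-2,2)$, which has dimension $N_n=n(n-3)/2$.

Replace the products $a_eb_{e'}$ in $U_n^\pi$ by an arbitrary matrix $\Psi(e,e')$ indexed by two pairs. Then
$$U_n^\pi[\Psi]=N_n^{-1}\sum_e(P\Psi P)(e,\pi e).$$
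Schur's orthogonality relations give
$$E_\pi U_n^\pi[\Psi]^2=N_n^{-3}\|P\Psi P\|_{HS}^2\le Cn^{-2}\operatorname{avg}_{e,e'}\Psi(e,e')^2.\tag{A.3}$$
For product arrays the equality is the known permutation variance formula; see [18].

Suppose only that $f,g\le M$. For $0<\eta<1$, the probability that some pair has $|X_k-X_l|^p\le\eta n^{-2}$ is at most $C\eta$. Also,
$$E\big[a_{12}^2;\ |X_1-X_2|^p>\eta n^{-2}\big]\le C\log(n^2/\eta).$$
The same bounds hold for $Y$. By Markov's inequality, the averages of $a_{kl}^2$ and $b_{kl}^2$ are both at most $C_\beta L$ with probability at least $1-\beta/2$. By (A.3) and Chebyshev's inequality, on this event
$$F_n^{-1}(1-\alpha)\le C_{\alpha,\beta}L/n.\tag{A.4}$$

The last two averages in (2.1) have integrable kernels, and the first has a nonnegative kernel. The strong law for U-statistics gives $U_n\to\mathcal V_*^2$ almost surely, including when the limit is infinite. Together with (A.4), for arbitrary $\beta$, this proves (ii).

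If $h\in\mathcal H_M$, Lemma 4 gives
$$P(U_n\le\mathcal V_*^2/2)\le C\,\frac{\mathcal V_*/\sqrt n+L/n}{\mathcal V_*^2}.$$
This is at most $\beta/2$ when $n\mathcal V_*^2/L$ exceeds a sufficiently large constant. Together with (A.4), this proves (iii). ∎

### A.4. Proof of Theorem 3(i)

From now on, constants may also depend on $f$ and $g$.

**Lemma 5.** *For each $N$, let $W_1,\ldots,W_N$ be i.i.d., and let $H=H_N$ be symmetric with $EH(w,W_1)=0$ for all $w$. Suppose that*
$$\binom N2EH^2\to1,\qquad\eta_1:=\sup|H|\to0,\qquad\eta_2:=N\sup_wE|H(w,W_1)|\to0.$$
*Then $\sum_{i<j}H(W_i,W_j)$ is asymptotically standard normal.*

*Proof.* Write $H_{ij}=H(W_i,W_j)$. By de Jong [5, Proposition 3.2], it suffices that
$$N^2EH_{12}^4,\qquad N^3EH_{12}^2H_{13}^2,\qquad N^4EH_{12}H_{23}H_{34}H_{41}$$
tend to zero. These are at most $N^2EH^2$ times $\eta_1^2$, $\eta_1\eta_2$ and $\eta_2^2$, respectively. For the last bound, the Schur test shows that the operator norm of $H$ is at most $\eta_2/N$. ∎

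It suffices to treat sequences $h_n$ for which $\mathcal V_*^2/\sigma_n$ converges in $[0,\infty]$. If the limit is infinite, Lemma 4 gives $U_n/\sigma_n\to\infty$ in probability. Otherwise $\mathcal V_*^2=O(L/n)$ and $\varepsilon_n=o_P(\sigma_n)$. It remains to show that $D(\Lambda_n)/\sigma_n$ is asymptotically standard normal.

Omit the subscript $\Lambda_n$. We claim that
$$E\psi(Z,Z')^2\sim2L^2\|f\|_2^2\|g\|_2^2\sim n^2\sigma_n^2/2.\tag{A.5}$$
By Lemma 3, the $L_2$ norm of $\psi(Z,Z')-K(Z-Z')$ is at most
$$C\iint_{\Lambda_n}(u_\lambda+u_\mu)\le CLe^{-\ell/2}\to0.$$
So we may replace $\psi$ by $K$.

The kernel $K^2$ is a positive mixture of Gaussians, so it defines a seminorm on signed measures. By Lemma 2(iii) and (2.2),
$$\begin{aligned}\iint K(z-z')^2\Delta(dz)\Delta(dz')&\le C\mathcal V_*^2\int_{\Lambda_n}\int_{\Lambda_n}e^{(\lambda\wedge\lambda'+\mu\wedge\mu')/2}\\&\le C\mathcal V_*^2L^4ne^{-\ell/2}\to0.\end{aligned}$$
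By the triangle inequality for this seminorm, it suffices to prove (A.5) under $fg$.

The density of $X-X'$ is bounded and continuous, and equals $\|f\|_2^2$ at 0. Hence, uniformly for $\lambda,\lambda'\ge\ell$,
$$E\gamma_\lambda(X-X')\gamma_{\lambda'}(X-X')=(\|f\|_2^2+o(1))\int\gamma_\lambda\gamma_{\lambda'}\,dx.$$
The last integral is a function of $\lambda-\lambda'$. By Lemma 2(i), this function is a probability density. The same statements hold for $Y$. Therefore $EK^2$ is asymptotic to $\|f\|_2^2\|g\|_2^2$ times the area of $\Lambda_n$, which proves (A.5).

By (A.2), $EH^2=E\psi^2+o(1)$. Apply Lemma 5 to $2H/(n(n-1)\sigma_n)$. The variance condition follows from (A.5). Lemma 3 and (A.1) give $\eta_1\le Ce^{-\ell/2}$ and $\eta_2\le C/L$. ∎

### A.5. Proof of Theorem 3(ii)

The function $F_n$ depends only on the two unordered marginal samples. The following lemma rests on the second moment calculation for broken samples of Bai and Hsing [3].

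**Lemma 6.** *Fix $0<c<1<c'$, and suppose that $h_n$ has marginals $f,g$ and satisfies $cfg\le h_n\le c'fg$. If events determined by the two unordered samples have probability tending to 0 under $fg$, then their probability tends to 0 under $h_n$.*

*Proof.* Put $r=h_n/(fg)$. After the $Y$ sample is shuffled uniformly, the likelihood ratio with respect to independence is
$$\frac1{n!}\sum_\pi\prod_kr(X_k,Y_{\pi(k)}).$$
Let $1=s_0\ge s_1\ge\cdots$ be the singular values of $r$ as a kernel between $L_2(f)$ and $L_2(g)$. Then $s_1\le1-c$ and $\sum s_i^2\le c'$.

The second moment of the likelihood ratio is the average over $\pi$ of $\prod_{\mathcal C}\sum_is_i^{2|\mathcal C|}$, where $\mathcal C$ runs over the cycles of $\pi$. By the cycle index formula, this is the coefficient of $\zeta^n$ in $\prod_{i\ge0}(1-\zeta s_i^2)^{-1}$. It is at most
$$\prod_{i\ge1}(1-s_i^2)^{-1}\le e^{c'/c}.$$
The Cauchy–Schwarz inequality completes the proof. ∎

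*Step 1: independence.* Suppose that the joint density is $fg$. Fix $m$, and divide the indices into blocks of size $m$, leaving fewer than $m$ over. Let $\tau$ shift each block cyclically and fix the remaining indices.

For each $j=0,\ldots,m-1$, the pairs $(X_k,Y_{\tau^jk})$ are i.i.d. with density $fg$. Lemma 4 gives
$$U_n^{\tau^j}=\operatorname{avg}_{k\ne l}\psi_{\Lambda_n}(X_k,X_l;Y_{\tau^jk},Y_{\tau^jl})+o_P(\sigma_n).$$
Terms with different sets $\{k,l\}$ are orthogonal. We may therefore discard the $O(n)$ terms that lie within a block or involve a leftover index.

What remains is a degenerate U-statistic of order two in the i.i.d. blocks. The statistics for different $j$ are orthogonal, because matching the $X$ indices of two terms forces their $Y$ indices to differ. Lemma 5 applies to every nonzero linear combination after normalization, with the bounds of Section A.4 multiplied by constants. Hence the $m$ variables $U_n^{\tau^j}/\sigma_n$ converge jointly to independent standard normal variables.

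Under independence, $F_n(\sigma_nt)$ is the conditional expectation of
$$\frac1m\sum_j1\{U_n^{\tau^j}\le\sigma_nt\}$$
given the unordered samples. Jensen's inequality yields
$$\limsup_nE|F_n(\sigma_nt)-\Phi(t)|\le m^{-1/2}.$$
Now let $m\to\infty$.

*Step 2: modification of the sample.* Take any sequence $h=h_n\in\mathcal H_M(f,g)$ and fix $0<\epsilon<1/2$. Choose $\delta>0$ so that
$$P(f(X)<\delta)+P(g(Y)<\delta)\le\epsilon.$$
Put $r_0(x,y)=(1-\epsilon)1\{f(x)\ge\delta,\ g(y)\ge\delta\}$. Let $f_1$ and $g_1$ be the marginals of $(1-r_0)h$, and let $\epsilon'\in[\epsilon,2\epsilon]$ be its mass.

Independently for each $k$, keep $Y_k$ with probability $r_0(Z_k)$, and otherwise replace it by an independent draw from $g_1/\epsilon'$. Call the result $Y_k^\circ$. The pairs $(X_k,Y_k^\circ)$ have density
$$h^\circ=r_0h+f_1g_1/\epsilon',$$
whose marginals are $f$ and $g$. Since $\epsilon f\le f_1\le f$ and $\epsilon g\le g_1\le g$,
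$$\frac\epsilon2\,fg\le h^\circ\le\Big(\frac M{\delta^2}+\frac1\epsilon\Big)fg.$$
By Step 1 and Lemma 6, the permutation distribution of the modified sample satisfies $F_n^\circ(\sigma_nt)\to\Phi(t)$ in probability.

*Step 3: comparison.* Use the same uniform permutation for both samples. For either sample, the contribution of $\Lambda_n^+$ to the permuted statistic has $L_1$ norm $O(1/n)$, by Lemma 3. The contribution of $\Lambda_n^0$ has $L_2$ norm $O(L^{3/4}/n)$, by (A.3). Both are $o(\sigma_n)$ for fixed $\epsilon$.

For $\Lambda_n$, apply (A.3) to
$$\Psi(kl,rs)=K_{\Lambda_n}(X_k-X_l,Y_r-Y_s)-K_{\Lambda_n}(X_k-X_l,Y_r^\circ-Y_s^\circ).$$
Overlapping pairs make up a fraction $O(1/n)$ of the entries, and each has second moment $O(L^2)$.

For four distinct indices, $\Psi$ vanishes unless observation $r$ or $s$ was replaced. Conditionally on the replacement of $r$, both pairs of differences are regular, because $Y_s$ and $Y_s^\circ$ still have density $g$. The same is true with $r$ and $s$ interchanged. Thus $E\Psi^2\le C\epsilon L^2$, with $C$ independent of $\epsilon$. It follows that
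$$\limsup_nE|U_n^\pi-U_n^{\circ\pi}|/\sigma_n\le C\sqrt\epsilon.$$

For $\eta>0$, the value $F_n(\sigma_nt)$ lies between $F_n^\circ(\sigma_n(t-\eta))$ and $F_n^\circ(\sigma_n(t+\eta))$, up to an error whose mean has upper limit at most $C\sqrt\epsilon/\eta$. Let $n\to\infty$, then $\epsilon\to0$, and then $\eta\to0$. ∎

### A.6. Proof of Theorem 4

Fix $d'\in(d,d+1)$. In this proof, $E_0$ denotes expectation under $fg$, and norms and inner products of functions on $\mathbb R^{p+q}$ are taken in $L_2(fg)$.

Regard $\psi=\psi_{\Lambda_n}$ as an operator on this space. Its eigenvalues satisfy $0\le\tau_j\le C$. By (A.5),
$$v_n^2:=\sum_j\tau_j^2\sim n^2\sigma_n^2/2.$$
Put $\theta=d'\sigma_n/v_n^2$. Then
$$n\theta=O(1/L),\qquad n^2\theta^2v_n^2\to2d'^2.\tag{A.6}$$

*The prior.* Let $\xi_0$ be a continuous centered stationary Gaussian field with covariance $\theta K_{\Lambda_n}$. Let $\Pi$ be the orthogonal projection that centers a function in $x$ and in $y$. Then $\xi=\Pi\xi_0$ has covariance operator $\theta\psi$.

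Choose $0<\delta<1/4$ with $(1+4\delta)\|f\|_\infty\|g\|_\infty\le M$. Let $\xi_1$ be obtained by clipping $\xi_0$ to $[-\delta,\delta]$ and then applying $\Pi$. Since $|\xi_1|\le4\delta$, the function
$$h=fg(1+\xi_1)$$
belongs to $\mathcal H_M(f,g)$. For this density,
$$\mathcal V_*^2\ge V(\Lambda_n)=\langle\xi_1,\psi\xi_1\rangle.$$

By (A.1) and (A.6), the pointwise variance of $\xi_0$ is at most $Ce^{-\ell/2}$. Therefore $E\|\xi\|^2\to0$, and
$$E\|\xi_1-\xi\|^2\le C\exp(-c\,e^{\ell/2})=o(n^{-4}).$$
Moreover, $\langle\xi,\psi\xi\rangle$ has mean $\theta v_n^2=d'\sigma_n$ and variance
$$2\theta^2\sum_j\tau_j^4\le C\theta^2v_n^2=o(\sigma_n^2).$$
Hence, for some $\epsilon_n\to0$, the event
$$G_n=\big\{\|\xi\|\le1,\ \|\xi_1-\xi\|\le n^{-2},\ \langle\xi_1,\psi\xi_1\rangle\ge(d'-\epsilon_n)\sigma_n\big\}$$
has probability tending to 1. Our prior is the law of $h$ conditioned on $G_n$. For large $n$ it is supported on $\mathcal A_n$.

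*The likelihood ratio.* Let $\mathcal L_n$ be the likelihood ratio of the resulting mixture with respect to independence. With primes denoting an independent copy of the field,
$$\begin{aligned}E_0\mathcal L_n^2&=E\big[(1+\langle\xi_1,\xi_1'\rangle)^n\mid G_n\cap G_n'\big]\\&\le P(G_n)^{-2}e^{3/n}\,Ee^{n\langle\xi,\xi'\rangle}\\&=(1+o(1))\prod_j(1-n^2\theta^2\tau_j^2)^{-1/2}\longrightarrow e^{d'^2},\end{aligned}$$
where the limit follows from (A.6).

We now identify $\mathcal L_n$ by matching second moments, a device familiar from Janson [10]. Put $S_n=U_n/\sigma_n$ and
$$k_R(t)=\min\{R,\exp(d't-d'^2/2)\}.$$
Let $N$ be standard normal. The function $k_R$ is bounded, continuous and nondecreasing. Theorem 3(i), which is uniform over the support of the prior, gives
$$\liminf_nE_0\mathcal L_nk_R(S_n)\ge Ek_R(N+d'),\qquad E_0k_R(S_n)^2\to Ek_R(N)^2.$$
Both right sides tend to $e^{d'^2}$ as $R\to\infty$. Consequently,
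$$\eta_R:=\limsup_n\big(E_0(\mathcal L_n-k_R(S_n))^2\big)^{1/2}\longrightarrow0\quad\text{as }R\to\infty.\tag{A.7}$$

*Conclusion.* Put $T_n^\dagger=1\{S_n>z_\alpha\}$ and $c=k_R(z_\alpha)$. Since $k_R$ is nondecreasing,
$$(k_R(S_n)-c)(T_n^\dagger-T_n)=|k_R(S_n)-c|\,|T_n^\dagger-T_n|.$$
We also have
$$E_0T_n^\dagger\to\alpha,\qquad\limsup_nE_0k_R(S_n)T_n^\dagger\le\Phi(d'-z_\alpha),\qquad\inf_{\mathcal A_n}E_hT_n\le E_0\mathcal L_nT_n.$$
Combining these facts with (A.7) and $\limsup E_0T_n\le\alpha$, we obtain
$$\limsup_n\Big\{\inf_{\mathcal A_n}E_hT_n+E_0|k_R(S_n)-c|\,|T_n^\dagger-T_n|\Big\}\le\Phi(d'-z_\alpha)+\eta_R.\tag{A.8}$$
Letting $R\to\infty$ and then $d'\downarrow d$ proves (ii). Part (i) follows from (ii) and (3.1).

For (iii), fix $\eta>0$. On $\{|S_n-z_\alpha|>\eta\}$, the factor $|k_R(S_n)-c|$ is bounded below by a positive constant, uniformly for $d'\in(d,d+1)$ and large $R$. Under the hypothesis of (iii), inequality (A.8) therefore gives
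$$E_0\big[|T_n^\dagger-T_n|;\ |S_n-z_\alpha|>\eta\big]\to0.$$
The limit law of $S_n$ is continuous, so letting $\eta\to0$ yields $E_0|T_n^\dagger-T_n|\to0$. Finally, $E_0|T_n^\dagger-T_n^*|\to0$ by Theorem 3. ∎
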